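# A Short Proof of the Consistency of the Convex Least Squares Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex least squares (CLS) estimator of Ginestet, Emsley and Landau averages the ordinary least squares (OLS) and two-stage least squares (TSLS) estimators, using the proportion that minimizes an empirical mean squared error (MSE). Their main result states that it converges to the true parameter in probability and in mean square. We give a short, direct proof. Since the OLS residuals are orthogonal to the predictors, the empirical MSE is a constant plus two squares, and this yields two deterministic bounds on the CLS estimator. The first gives almost sure convergence. Convergence in mean square then takes one more line, if it is granted for OLS and TSLS as in the original argument. The second bound removes this premise, which we show can fail under the original assumptions. No moment of the TSLS estimator is needed.

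## 1. Introduction

An analyst with an endogenous predictor and a valid instrument has to choose between two imperfect estimators. The OLS estimator is stable but inconsistent, whereas the TSLS estimator is consistent but can be highly variable. One may let the data choose a weighted average of the two. Does such an average escape the bias of the first estimator? Does it also escape the heavy tails of the second?

Ginestet, Emsley and Landau (2015), hereafter GEL, chose the weight by minimizing an empirical MSE. Their main result, Proposition 5, states that the resulting CLS estimator is consistent in probability and in $L^2$. Their argument passes through an oracle proportion, an optimality inequality for that proportion, the convergence of the empirical MSE, and a sandwich inequality. It also leaves two gaps. Firstly, it takes the $L^2$ consistency of TSLS as known, although this does not follow from the assumptions. Secondly, it substitutes the estimated proportion into the risk formula for a fixed proportion, which does not give the risk of the adaptive estimator.

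Related combinations have been studied by Judge and Mittelhammer (2004), Mittelhammer and Judge (2005), and Hansen (2017). DiTraglia (2016) derived a weight of the same form for a scalar coefficient. The observation that Stein-like shrinkage can restore a finite risk in simultaneous equations is due to Maasoumi (1978). The two works closest to ours both concern a scalar parameter. De Chaisemartin and D'Haultfœuille (2020) found the limiting distribution of the combination, which gives weak consistency but, as they note, does not give convergence in $L^2$. Oberst et al. (2022) bounded its MSE using moments of the unbiased constituent and of the variance estimates. Our Proposition 1(i) is a vector form of the device behind their bound.

In this paper, we bound the CLS estimator itself, sample by sample, and so dispense with all four steps of the original argument. The main new ingredient is Proposition 1(ii). It expresses the fact that an erratic TSLS estimate inflates its own residual variance, and thereby loses its weight in the combination. No result of GEL is used.

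Section 2 sets out the model, the finite-sample bounds and the consistency result. The moment conditions are discussed in Section 3, and Section 4 concludes. The propositions are proved in the appendix.

## 2. Consistency of the Combined Estimator

### 2.1. OLS and TSLS Estimation

Consider the model
$$Y=X\beta+\varepsilon,$$
where $X$ is a $1\times k$ vector of predictors, accompanied by a $1\times l$ vector of instruments $Z$, with $l\ge k$. All variables have finite second moments. In their numbering, the assumptions of GEL are:

- (A2) $\mathbb E[\varepsilon^2\mid X]=\sigma^2$;
- (A3) $\operatorname{rank}\mathbb E[X'X]=k$;
- (A4) $\mathbb E[Z'\varepsilon]=0$;
- (A5) $\mathbb E[\varepsilon^2\mid Z]=\sigma^2$;
- (A6) $\operatorname{rank}\mathbb E[Z'Z]=l$ and $\operatorname{rank}\mathbb E[Z'X]=k$.

A sample of $n$ independent draws $(y_i,\mathbf x_i,\mathbf z_i,\varepsilon_i)$ is stacked into $\mathbf y,\mathbf X,\mathbf Z,\boldsymbol\varepsilon$. Let $\mathbf H$ be the orthogonal projection onto the column space of $\mathbf Z$, and let $\widehat{\mathbf X}:=\mathbf H\mathbf X$. The OLS and TSLS estimators are
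$$\widehat\beta_n:=(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf y,\qquad \widetilde\beta_n:=(\widehat{\mathbf X}'\widehat{\mathbf X})^{-1}\widehat{\mathbf X}'\mathbf y.$$
In their Section 2.4, GEL add an unnumbered standing assumption:

- (A7) $\widehat\beta_n$ and $\widetilde\beta_n$ are square-integrable for every $n$.

We will need much less. Let $|\cdot|$ be the Euclidean norm, and define
$$\mathbf e:=\mathbf y-\mathbf X\widehat\beta_n,\qquad s:=\operatorname{tr}(\mathbf X'\mathbf X)^{-1},\qquad R_n:=|\widehat\beta_n-\beta|^2+s|\mathbf e|^2,$$
with $R_n:=\infty$ when $\mathbf X'\mathbf X$ is singular. Our condition involves only OLS, at a single sample size:

- (M) $\mathbb E[R_m]<\infty$ for some $m\ge k$.

Assumption (A7) implies (M) with $m=k$, since $\mathbf e=0$ when $n=k$.

### 2.2. The CLS Estimator

For $n>k$, let $\widetilde{\mathbf e}:=\mathbf y-\mathbf X\widetilde\beta_n$ and $d:=\widehat\beta_n-\widetilde\beta_n$. GEL estimate the two variances and the covariance by
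$$\widehat V:=\frac{|\mathbf e|^2}{n-k}(\mathbf X'\mathbf X)^{-1},\qquad \widetilde V:=\frac{|\widetilde{\mathbf e}|^2}{n-k}(\widehat{\mathbf X}'\widehat{\mathbf X})^{-1},\qquad \widehat C:=\frac{\mathbf e'\widetilde{\mathbf e}}{n-k}(\mathbf X'\mathbf X)^{-1}.$$
The proportion $\widehat\pi_n$ minimizes, over $\pi\in[0,1]$, the trace of the empirical MSE,
$$Q(\pi):=\operatorname{tr}\big(\pi^2\widehat V+2\pi(1-\pi)\widehat C+(1-\pi)^2\widetilde V\big)+\pi^2|d|^2.$$
The CLS estimator is then
$$\bar\beta_n:=\widehat\pi_n\widehat\beta_n+(1-\widehat\pi_n)\widetilde\beta_n.$$
If $\widehat{\mathbf X}'\widehat{\mathbf X}$ is singular, we set $\bar\beta_n:=\widehat\beta_n$. This convention is immaterial under (A7), which presupposes that both estimators exist almost surely.

### 2.3. Finite-sample Bounds

The two propositions in this section are purely algebraic.

**Proposition 1.** *For every sample with $n>k$ and $\mathbf X'\mathbf X$ invertible,*

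*(i) $|\bar\beta_n-\widetilde\beta_n|^2\le\frac14\operatorname{tr}\widetilde V$, whenever $\widetilde\beta_n$ exists;*

*(ii) $|\bar\beta_n-b|^2\le|\widehat\beta_n-b|^2+ns\,|\mathbf H(\mathbf y-\mathbf Xb)|^2$, for every $b\in\mathbb R^k$.*

The matrix $(\widehat{\mathbf X}'\widehat{\mathbf X})^{-1}$, which causes the heavy tails of TSLS, is absent from the right-hand side of (ii).

To carry (M) over to larger samples, let $R_S$ be the statistic $R_m$ computed from the observations in an $m$-element set $S\subseteq\{1,\dots,n\}$.

**Proposition 2.** *For every sample and every $k\le m\le n$, we have $R_n\le\sum_{|S|=m}R_S$.*

This comes from the representation of least squares by subsamples, which goes back to Jacobi (1841); see also Wu (1986) and Dereziński and Warmuth (2017). We include the short calculation.

### 2.4. Weak and MSE Consistency

**Proposition 3.** *Assume (A3–A6). Then*

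*(i) $\bar\beta_n\to\beta$ almost surely, and hence in probability;*

*(ii) if (M) also holds, $\mathbb E|\bar\beta_n-\beta|^2\to0$.*

*In particular, both conclusions hold under (A2–A7), which is Proposition 5 of GEL.*

Part (i) follows from Proposition 1(i) and the law of large numbers.

The original proof takes the finite-sample MSEs of OLS and TSLS to converge to the MSEs of their limits, which amounts to granting that both estimators converge in $L^2$. With that premise, part (ii) takes one line. By convexity,
$$|\bar\beta_n-\beta|^2\le|\widehat\beta_n-\beta|^2+|\widetilde\beta_n-\beta|^2,\tag{1}$$
so the left-hand side is uniformly integrable, and (i) implies (ii). Propositions 1(ii) and 2 serve only to remove the premise.

## 3. The Moment Conditions

The remarks in this section are not needed for Proposition 3.

### 3.1. Other Sufficient Conditions

Condition (M) also covers models in which OLS has no second moment in very small samples. At sample size $m$, put $u:=\widehat\beta_m-\beta$. Since $|u|^2\le s|\mathbf Xu|^2$ and $|\boldsymbol\varepsilon|^2=|\mathbf Xu|^2+|\mathbf e|^2$, we have $R_m\le s|\boldsymbol\varepsilon|^2$. Under (A2), condition (M) therefore holds whenever $\mathbb E[s]<\infty$ at some sample size.

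If, in addition, $\operatorname{Var}(\varepsilon\mid X)\ge v$ for a constant $v>0$, then $\mathbb E|u|^2\ge v\,\mathbb E[s]$. Square-integrability of OLS at any one sample size is then enough. Thus, if (A7) is weakened to hold only for large $n$, either this variance bound or the premise used in (1) gives $L^2$ consistency. We make no claim for the weakened assumption on its own.

Condition (M) also holds when $(X,\varepsilon)$ is a centered Gaussian vector satisfying (A3). Write $\varepsilon=X\gamma+\eta$, with $\eta$ independent of $X$. The bound above, applied to $\eta$, gives $R_m\le2|\gamma|^2+2s|\boldsymbol\eta|^2$. This is integrable for $m\ge k+2$, because the inverse Wishart distribution then has a finite mean. Hence CLS is $L^2$ consistent in both simulation models of GEL. This includes the model with a single instrument, where TSLS has no finite mean (see Kinal, 1980).

### 3.2. MSE Inconsistency of TSLS

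Under the assumptions of GEL, a complete proof cannot rest on the $L^2$ consistency of TSLS.

**Proposition 4.** *There is a model with $k=l=1$ and bounded variables, satisfying (A2–A7), in which $\limsup_n\mathbb E|\widetilde\beta_n-\beta|^2=\infty$.*

By Proposition 3, the CLS estimator is nevertheless $L^2$ consistent in this model.

## 4. Conclusions

The consistency of the CLS estimator can be derived from the explicit form of its proportion, without reference to an oracle. The estimator stays close to TSLS when the estimated variance of TSLS is small, and discounts TSLS enough to cancel its heavy tails when that variance is large. The second property relies on estimating the TSLS variance from the TSLS residuals. Our argument therefore does not address the bootstrap and jackknife variants that GEL also propose.

## Appendix A. Proofs of Propositions

**Proof of Proposition 1.** If $\widehat{\mathbf X}'\widehat{\mathbf X}$ is singular or $d=0$, the claims are trivial, so we exclude these cases. Put $t:=\operatorname{tr}(\widehat{\mathbf X}'\widehat{\mathbf X})^{-1}$ and $\tau:=\operatorname{tr}(\widetilde V-\widehat V)$.

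Since $\widetilde{\mathbf e}=\mathbf e+\mathbf Xd$ and $\mathbf X'\mathbf e=0$, we have $\widehat C=\widehat V$ and $|\widetilde{\mathbf e}|^2=|\mathbf e|^2+|\mathbf Xd|^2$. Therefore
$$Q(\pi)=\operatorname{tr}\widehat V+(1-\pi)^2\tau+\pi^2|d|^2,\qquad \tau=\frac{(t-s)|\mathbf e|^2+t|\mathbf Xd|^2}{n-k}\ge\frac{t|d|^2}{ns}.\tag{2}$$
The inequality uses $t\ge s$, which follows from $\widehat{\mathbf X}'\widehat{\mathbf X}=\mathbf X'\mathbf H\mathbf X\preceq\mathbf X'\mathbf X$, together with $|d|^2\le s|\mathbf Xd|^2$. Thus $\tau>0$ and $\widehat\pi_n=\tau/(\tau+|d|^2)$.

For (i), the inequality $\tau+|d|^2\ge2\sqrt\tau\,|d|$ gives
$$|\bar\beta_n-\widetilde\beta_n|=\frac{\tau|d|}{\tau+|d|^2}\le\frac{\sqrt\tau}{2}\le\frac{(\operatorname{tr}\widetilde V)^{1/2}}{2}.$$

For (ii), we have $\widetilde\beta_n-b=(\widehat{\mathbf X}'\widehat{\mathbf X})^{-1}\widehat{\mathbf X}'\,\mathbf H(\mathbf y-\mathbf Xb)$, and $(\widehat{\mathbf X}'\widehat{\mathbf X})^{-1}\widehat{\mathbf X}'$ has squared Frobenius norm $t$. Together with (2), this gives
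$$|\widetilde\beta_n-b|^2\le t\,|\mathbf H(\mathbf y-\mathbf Xb)|^2,\qquad 1-\widehat\pi_n\le\frac{|d|^2}{\tau}\le\frac{ns}{t}.$$
By convexity, $|\bar\beta_n-b|^2\le|\widehat\beta_n-b|^2+(1-\widehat\pi_n)|\widetilde\beta_n-b|^2$. On inserting the two bounds, $t$ cancels. ∎

**Proof of Proposition 2.** We may assume that every $R_S$ is finite. For a matrix $\mathbf W$ with $k$ columns, let $D(\mathbf W):=\det(\mathbf W'\mathbf W)$, and let $\mathbf W_S$ consist of the rows in $S$. By the Cauchy–Binet formula, $D(\mathbf W)$ is the sum of the squared $k\times k$ minors of $\mathbf W$. Hence
$$\max_{|S|=m}D(\mathbf W_S)\le D(\mathbf W)\le\sum_{|S|=m}D(\mathbf W_S).\tag{3}$$

Put $u:=\widehat\beta_n-\beta$, and let $\mathbf X^j$ be $\mathbf X$ with its $j$th column replaced by $\boldsymbol\varepsilon=\mathbf Xu+\mathbf e$. Replacing that column by $\mathbf Xu$ multiplies $D(\mathbf X)$ by $u_j^2$. Adding $\mathbf e$, which is orthogonal to all the columns, then raises the $(j,j)$ entry of the Gram matrix by $|\mathbf e|^2$ and changes no other entry. The cofactor of that entry is $D(\mathbf X)[(\mathbf X'\mathbf X)^{-1}]_{jj}$. Thus
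$$D(\mathbf X^j)=D(\mathbf X)\Big(u_j^2+|\mathbf e|^2[(\mathbf X'\mathbf X)^{-1}]_{jj}\Big).$$
The same identity holds in every subsample. Summing over $j$ and using (3), we obtain
$$R_n=\sum_{j=1}^k\frac{D(\mathbf X^j)}{D(\mathbf X)}\le\sum_{|S|=m}\sum_{j=1}^k\frac{D(\mathbf X^j_S)}{D(\mathbf X_S)}=\sum_{|S|=m}R_S.\qquad∎$$

**Proof of Proposition 3.** For (i), the strong law of large numbers, with (A4) and (A6), gives almost surely
$$\widehat{\mathbf X}'\widehat{\mathbf X}/n\to\mathbb E[X'Z]\,\mathbb E[Z'Z]^{-1}\,\mathbb E[Z'X]\succ0,\qquad \widehat{\mathbf X}'\boldsymbol\varepsilon/n\to0.$$
Hence $\widetilde\beta_n$ eventually exists and tends to $\beta$. Since $\widetilde{\mathbf e}=\boldsymbol\varepsilon-\mathbf X(\widetilde\beta_n-\beta)$, we also have $|\widetilde{\mathbf e}|^2/n\to\sigma^2$, and so $\operatorname{tr}\widetilde V\to0$. Proposition 1(i) now gives $L_n:=|\bar\beta_n-\beta|^2\to0$ almost surely.

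For (ii), by (A3) and (A6) we can choose $c,K>0$ such that $\mathbb E[X'X\,1_{|X|\le K}]\succeq2cI$ and $\mathbb E[Z'Z\,1_{|Z|\le K}]\succeq2cI$. We split $\mathbb E[L_n]$ according to the event
$$G:=\{\mathbf X'\mathbf X\succeq cnI\ \text{ and }\ \mathbf Z'\mathbf Z\succeq cnI\}.$$

Firstly, on $G$ we have $s\le k/(cn)$ and $|\mathbf H\boldsymbol\varepsilon|^2\le|\mathbf Z'\boldsymbol\varepsilon|^2/(cn)$. Since $|\widehat\beta_n-\beta|^2\le s|\boldsymbol\varepsilon|^2$, Proposition 1(ii) with $b=\beta$ yields
$$L_n1_G\le U_n:=\frac kc\,\frac{|\boldsymbol\varepsilon|^2}{n}+\frac k{c^2}\,\frac{|\mathbf Z'\boldsymbol\varepsilon|^2}{n}.$$
By (A4) and (A5), the vectors $\mathbf z_i'\varepsilon_i$ are centered, with covariance $\Sigma:=\sigma^2\mathbb E[Z'Z]$. By the law of large numbers and the central limit theorem, $U_n$ converges in distribution to $U:=k\sigma^2/c+k|N|^2/c^2$, where $N\sim\mathcal N(0,\Sigma)$. Moreover, $\mathbb E[U_n]=\mathbb E[U]<\infty$ for every $n$.

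By (i), the nonnegative variables $U_n-L_n1_G$ also converge in distribution to $U$. Fatou's lemma, which holds under convergence in distribution (Billingsley, 1999, Theorem 3.4), gives
$$\mathbb E[U]\le\liminf_n\mathbb E[U_n-L_n1_G]=\mathbb E[U]-\limsup_n\mathbb E[L_n1_G].$$
Thus $\mathbb E[L_n1_G]\to0$.

Secondly, take $m$ as in (M) and $n\ge4m$. For $|S|=m$, define $G_S$ like $G$, with the same threshold $cn$, but with the rows in $S$ deleted. Then $G_S\subseteq G$, and $G_S$ is independent of $R_S$.

The event $G_S$ fails with exponentially small probability. Indeed, the truncated sums
$$\sum_{i\notin S}\mathbf x_i'\mathbf x_i1_{|\mathbf x_i|\le K}\qquad\text{and}\qquad\sum_{i\notin S}\mathbf z_i'\mathbf z_i1_{|\mathbf z_i|\le K}$$
have expectations $\succeq\frac32cnI$, so $G_S$ holds if each of their entries is within $cn/(2l)$ of its mean. By Hoeffding's (1963) inequality, a sum of at most $n$ independent variables in $[-K^2,K^2]$ deviates from its mean by more than $n\delta$ with probability at most $2e^{-n\delta^2/(2K^4)}$. Hence $\mathbb P(G_S^c)\le4l^2e^{-\kappa n}$, where $\kappa:=c^2/(8l^2K^4)$.

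By (M), $\mathbf X'\mathbf X$ is almost surely invertible. Proposition 1(ii) with $b=\widehat\beta_n$ gives $|\bar\beta_n-\widehat\beta_n|^2\le ns|\mathbf e|^2$, and therefore $L_n\le2nR_n$. By Proposition 2 and independence,
$$\mathbb E[L_n1_{G^c}]\le2n\sum_{|S|=m}\mathbb E[R_S]\,\mathbb P(G_S^c)\le8l^2\,\mathbb E[R_m]\,n^{m+1}e^{-\kappa n}\to0.\qquad∎$$

**Proof of Proposition 4.** We use a Liouville number. Let $q_1:=2$, $q_{j+1}:=16^{q_j}$, and $a:=\sum_j1/q_j\in(0,1)$. Each $p_j:=q_j\sum_{i\le j}1/q_i$ is an integer smaller than $q_j$, and
$$0<aq_j-p_j\le2q_j/q_{j+1}\le4^{-q_j}.$$
In particular, $a$ is irrational.

Let $Z:=1$, and let $X$ and $\varepsilon$ be independent and uniform on $\{1,-a\}$ and $\{1,-1\}$, respectively. Then (A2–A6) hold with $\sigma^2=1$. Since $a$ is irrational, $\sum_ix_i$ never vanishes. For each $n$, both estimators therefore exist and take finitely many values, so (A7) holds.

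Now $\widetilde\beta_n-\beta=\sum_i\varepsilon_i/\sum_ix_i$, whose second moment is $n\,\mathbb E[(\sum_ix_i)^{-2}]$. For $n=p_j+q_j$, the event $\sum_ix_i=p_j-aq_j$ has probability at least $2^{-n}\ge4^{-q_j}$. The second moment is thus at least $4^{-q_j}16^{q_j}=4^{q_j}$, which tends to infinity. ∎
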